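\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{Thm}{Theorem}
\newtheorem{lemma}[Thm]{Lemma}
\newtheorem{corollary}[Thm]{Corollary}
\newtheorem{proposition}[Thm]{Proposition}
\newcommand{\E}{{\rm E}}
\newcommand{\D}{{\rm D}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ph}{{\bm\Phi}_{\ast}}

\begin{document}

\title{A Short Proof of the Coherence Guarantee for Multi-Carrier Agile Radar}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-carrier agile radars transmit a random set of frequencies in each pulse, and discard the pulses that are jammed. Their range-Doppler recovery guarantee, due to Huang, Shlezinger, Xu, Ma, Liu, and Eldar, rests on a bound on the coherence of the sensing matrix. We derive this guarantee from one real-valued Bernstein inequality and one variance formula. The proof needs no vector concentration inequality, no separate bound on the number of surviving pulses, and no case analysis. The theorem as originally stated contains an incorrect constant and omits a hypothesis, and we show by counterexample that it is false in that form. Our version changes one term of the stated bound and is valid for all parameters. It implies the entire guarantee that the original argument establishes, and asymptotically admits $\sqrt2$ times as many scatterers. It also yields the original statement, with its original constants, whenever the number of pulses exceeds an explicit threshold.
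\end{abstract}

\section{Introduction}

Radars that share their spectrum with jammers and other users must operate with incomplete observations. Frequency agile radar (FAR) evades interference by hopping its carrier at random, and can recover a sparse target scene by compressed sensing (CS) \cite{FAR}. Huang \emph{et al.} \cite{CAESAR} introduced two extensions, wideband multi-carrier agile radar (WMAR) and multi-carrier agile phased array radar (CAESAR), which send $K$ carriers per pulse. Their main theorem \cite[Thm.~7]{CAESAR} bounds the coherence of the sensing matrix when pulses are lost at random. It is the basis for their conclusion that the number of recoverable scatterers grows like $\sqrt K$.

The difficulty is that the coherence is a ratio of two dependent random variables: the largest modulus in a family of complex sums, and the number of surviving pulses. In \cite{CAESAR}, the moments of the numerator are found by counting carrier combinations, separately for zero and nonzero range offsets. The numerator is then controlled by the vector Bernstein inequality \cite{Gross}, the denominator by a binomial tail bound \cite{Okamoto}, and the two deviations are balanced.

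Coherence bounds are also known for related models. Single-carrier FAR without losses was analyzed in \cite{FAR} through a Gaussian approximation, and a sparse step-frequency radar was treated in \cite{Rasster} using the bounded differences inequality. Fourier matrices with independently retained rows were studied in \cite[Thm.~10]{BCM}. These works do not cover the joint effect of carrier selection and pulse loss, for which we know of no argument other than that of \cite{CAESAR}.

Here, we remove both the modulus and the ratio before making any probabilistic estimate. The complex exponentials are replaced by the real kernel $\cos+\sin$, whose mean square is one at every range-Doppler offset. The number of surviving pulses is then absorbed into the summands. What remains is a sum of independent, bounded, real random variables. The ingredients are classical: the kernel is that of the Hartley transform \cite{Bracewell}, clearing a random denominator is the device behind Fieller's intervals \cite{Fieller}, and the variance formula comes from survey sampling \cite[Ch.~2]{Cochran}. The model, the variance parameter, and the union bound over offsets are taken from \cite{CAESAR,FAR}.

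We stress that \cite[Thm.~7]{CAESAR} cannot be proved for all parameters as it is written, since it has counterexamples. We prove a corrected theorem that is stronger than what the argument in \cite{CAESAR} delivers, and recover the written statement under an explicit additional condition.

Section~\ref{sec:model} recalls the signal model, and Section~\ref{sec:analysis} proves the guarantee. Section~\ref{sec:compare} relates it to the original theorem, and Section~\ref{sec:conclusion} concludes.

We write $\Pp(\cdot)$, $\E[\cdot]$, and $\D[\cdot]$ for probability, expectation, and variance, and $|\cdot|$ for modulus or cardinality. Logarithms are natural, and $j:=\sqrt{-1}$.

\section{Signal Model}
\label{sec:model}

WMAR and CAESAR have the same sensing matrix. We use the model of \cite[Sec.~VI-B]{CAESAR}, in which the scatterers lie on the range-Doppler grid and the relative bandwidth is narrow.

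Fix integers $M\ge2$, $N\ge1$, and $1\le K\le M$, and a survival rate $0<u<1$. Let $\mathcal M:=\{0,\dots,M-1\}$ index the carriers and $\mathcal N:=\{0,\dots,N-1\}$ the pulses. Pulse $n$ uses a uniformly random $K$-element subset $\{c_{n,0},\dots,c_{n,K-1}\}$ of $\mathcal M$. It survives ($I_n=1$) with probability $u$, and is otherwise lost ($I_n=0$). All the subsets and indicators are independent. With $\Lambda:=\{n\,|\,I_n=1\}$, the sensing matrix $\Ph$ has entries
\begin{equation}
[\Ph]_{(n,k),(m,l)}=e^{j2\pi\left(\frac{m c_{n,k}}{M}+\frac{ln}{N}\right)},
\end{equation}
where $n\in\Lambda$, $0\le k<K$, $m\in\mathcal M$, and $l\in\mathcal N$.

The offset between two distinct columns belongs to $\Xi:=(\mathbb Z_M\times\mathbb Z_N)\setminus\{(0,0)\}$, which has $MN-1$ elements. For a failure probability $0<\delta<1$, define
\begin{gather}
\gamma:=\log\frac{2|\Xi|}{\delta},\qquad
\sigma^2:=\frac{M-K}{(M-1)K},\\
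V:=uN\max\{1-u,\ \sigma^2\}.
\end{gather}

\section{Performance Analysis}
\label{sec:analysis}

Subsection~\ref{subsec:prelim} collects the background, and Subsection~\ref{subsec:coh} derives the coherence bound.

\subsection{Preliminaries}
\label{subsec:prelim}

The coherence $\mu(\Ph)$ is the largest modulus of the inner product of two distinct normalized columns. We set $\mu(\Ph):=1$ if $\Lambda$ is empty. When $\mu(\Ph)<\frac1{2S-1}$, every scene with at most $S$ scatterers is the unique minimizer of the $\ell_1$ norm among the scenes having the same noiseless observations \cite{Fuchs}.

The only concentration result we need is the scalar Bernstein inequality \cite[Thm.~2.10]{BLM}, in the following form:

\begin{lemma}\label{lem:bern}
Let $Z_0,\dots,Z_{N-1}$ be independent real random variables with $|Z_n-\E[Z_n]|\le3$ and $\sum_n\D[Z_n]\le s^2$, where $s>0$. Then, for every $\gamma>0$,
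\begin{equation}
\Pp\Big(\sum_n(Z_n-\E[Z_n])\ge\gamma+s\sqrt{2\gamma}\Big)\le e^{-\gamma}.
\end{equation}
\end{lemma}
\begin{proof}
The standard argument is recalled in Appendix~\ref{app:bern}.
\end{proof}

\subsection{Coherence Analysis}
\label{subsec:coh}

For a function $h$ on $\mathcal M\times\mathcal N$, let $\langle h\rangle$ be its average over all $MN$ points, and put
\begin{equation}
X_n(h):=\frac1K\sum_{k=0}^{K-1}h(c_{n,k},n),\quad
T(h):=\sum_{n\in\Lambda}X_n(h).
\end{equation}
For $\xi=(m,l)\in\Xi$, let $\theta_\xi(c,n):=2\pi(mc/M+ln/N)$, taken modulo $2\pi$. Each column of $\Ph$ has squared norm $K|\Lambda|$, and two columns at offset $\xi$ have inner product $KT(e^{j\theta_\xi})$. Therefore,
\begin{equation}\label{eq:mu}
|\Lambda|\,\mu(\Ph)=\max_{\xi\in\Xi}\big|T(e^{j\theta_\xi})\big|,
\end{equation}
which also holds when $\Lambda$ is empty.

We first remove the modulus, using the family
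\begin{equation}
\mathcal H:=\{\pm(\cos\theta_\xi+\sin\theta_\xi)\,|\,\xi\in\Xi\}
\end{equation}
of at most $2|\Xi|$ real functions.

\begin{lemma}\label{lem:cas}
Every $h\in\mathcal H$ satisfies $|h|\le\sqrt2$, $\langle h\rangle=0$, and $\langle h^2\rangle=1$. Moreover,
\begin{equation}\label{eq:real}
|\Lambda|\,\mu(\Ph)\le\max_{h\in\mathcal H}T(h).
\end{equation}
\end{lemma}
\begin{proof}
Since $\xi\neq0$, we have $\langle e^{j\theta_\xi}\rangle=0$, and thus $\langle h\rangle=0$. Next, $h^2=1+\sin2\theta_\xi\le2$, and $\langle\sin2\theta_\xi\rangle=0$ because $\langle e^{2j\theta_\xi}\rangle\in\{0,1\}$ is real. Finally, let $A:=T(\cos\theta_\xi)$ and $B:=T(\sin\theta_\xi)$. Then $|T(e^{j\theta_\xi})|\le|A|+|B|$, which is one of the numbers $\pm(A+B)$, $\pm(A-B)$. These are the values of $T$ on the members of $\mathcal H$ given by $\xi$ and $-\xi$, so \eqref{eq:real} follows from \eqref{eq:mu}.
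\end{proof}

We next remove the ratio. For $h\in\mathcal H$ and a threshold $0<\tau\le1$, write
\begin{equation}\label{eq:Z}
T(h)-\tau|\Lambda|=\sum_{n\in\mathcal N}Z_n,\quad
Z_n:=I_n\big(X_n(h)-\tau\big).
\end{equation}
The variables $Z_n$ are independent. They lie in the interval $[-\sqrt2-\tau,\sqrt2-\tau]$, whose length is less than $3$, and hence $|Z_n-\E[Z_n]|\le3$. Their first two moments obey the following lemma:

\begin{lemma}\label{lem:mom}
Let $s:=\sqrt V+\tau\sqrt{N/8}$. Then
\begin{equation}
\sum_n\E[Z_n]=-\tau uN,\qquad \sum_n\D[Z_n]\le s^2.
\end{equation}
\end{lemma}
\begin{proof}
The computation is given in Appendix~\ref{app:mom}.
\end{proof}

The guarantee now takes a single union bound.

\begin{Thm}\label{thm:main}
Let $0<\delta<1$, and let $S$ be a positive integer with
\begin{equation}\label{eq:new}
2S-1\le\frac{uN-\frac12\sqrt{N\gamma}}{\gamma+\sqrt{2V\gamma}}.
\end{equation}
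Then $\Pp\big(\mu(\Ph)<\frac1{2S-1}\big)\ge1-\delta$.
\end{Thm}
\begin{proof}
Take $\tau=\frac1{2S-1}$, so that \eqref{eq:new} reads $\tau uN\ge\gamma+s\sqrt{2\gamma}$. If $\mu(\Ph)\ge\tau$, then by \eqref{eq:real} the sum in \eqref{eq:Z} is nonnegative for some $h\in\mathcal H$. By Lemma~\ref{lem:mom}, this sum then exceeds its mean by at least $\tau uN$. For each fixed $h$, Lemma~\ref{lem:bern} bounds the probability of such a deviation by $e^{-\gamma}$. Hence $\Pp(\mu(\Ph)\ge\tau)\le2|\Xi|e^{-\gamma}=\delta$.
\end{proof}

Theorem~\ref{thm:main} provides the strict inequality needed for $\ell_1$ recovery, and counts the loss of all pulses as a failure.

To see the effect of multiple carriers, suppose that $1-u\le1/K$ and $u^2N\ge K\gamma$. Then both $V$ and $\gamma$ are at most $uN/K$. The numerator of \eqref{eq:new} is at least $uN/2$, and the denominator is at most $(1+\sqrt2)\sqrt{\gamma uN/K}$. It therefore suffices that
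\begin{equation}\label{eq:scaling}
2S-1\le\frac15\sqrt{\frac{KuN}{\gamma}},
\end{equation}
which is the $\sqrt{KuN/\log MN}$ law of \cite{CAESAR}.

\section{Comparison to the Original Guarantee}
\label{sec:compare}

We compare the statements in Subsection~\ref{subsec:statements} and the proofs in Subsection~\ref{subsec:proofs}. All references to \cite{CAESAR} concern its arXiv text.

\subsection{Comparison of the Statements}
\label{subsec:statements}

In our notation, \cite[Thm.~7]{CAESAR} asserts that $\mu(\Ph)\le\frac1{2S-1}$ with probability at least $1-\delta$ whenever
\begin{equation*}
S\le\frac{uN/\sqrt V}{1+\sqrt{2\gamma}}\cdot
\frac{1+\frac1{2\sqrt{2N}u}}{2}-\sqrt{\frac N{32V}}+\frac12 .
\end{equation*}
Over a common denominator, this condition becomes
\begin{equation}\label{eq:stated}
2S-1\le\frac{uN-\frac12\sqrt{N\gamma}}{\sqrt V+\sqrt{2V\gamma}}.
\end{equation}
It differs from \eqref{eq:new} only in the first term of the denominator.

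The argument in \cite[App.~C]{CAESAR} does not reach \eqref{eq:stated}. For $0<\epsilon\le V$, it bounds the probability that the coherence exceeds $(\sqrt V+\epsilon)/(uN-\epsilon\sqrt{N/(8V)})$ by $2|\Xi|e^{-\epsilon^2/(4V)}$. This is at most $\delta$ only when $\epsilon\ge2\sqrt{V\gamma}$. However, the value substituted there is $\epsilon=\sqrt{2V\gamma}$, and the requirement $\epsilon\le V$ is dropped. With both points repaired, the condition established in \cite{CAESAR} is
\begin{equation}\label{eq:repaired}
V\ge4\gamma\quad\text{and}\quad
2S-1\le\frac{uN-\sqrt{N\gamma/2}}{\sqrt V+2\sqrt{V\gamma}}.
\end{equation}
Theorem~\ref{thm:main} contains this result in full, and also gives the stated constants in a wide range:

\begin{corollary}\label{cor:compare}
The conclusion of Theorem~\ref{thm:main} holds under each of the following hypotheses:
\begin{enumerate}
\item the repaired condition \eqref{eq:repaired};
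\item the stated condition \eqref{eq:stated}, with $V\ge\gamma^2$;
\item the stated condition \eqref{eq:stated}, with $(2S-1)\sigma^2\ge\sqrt{\gamma/2}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under 1), $\gamma+\sqrt{2V\gamma}\le(\frac12+\sqrt2)\sqrt{V\gamma}<2\sqrt{V\gamma}$. Thus \eqref{eq:new} has a smaller denominator and a larger numerator than \eqref{eq:repaired}. Under 2), $\gamma\le\sqrt V$, so \eqref{eq:stated} implies \eqref{eq:new}. Under 3), $V\ge\sigma^2uN\ge\sigma^2(2S-1)\sqrt{2V\gamma}\ge\gamma\sqrt V$, so 2) applies.
\end{proof}

For fixed $M$, $K$, $u$, and $\delta$, the parameter $V$ is linear in $N$ while $\gamma$ is logarithmic. Hence $V\ge\gamma^2$ for all large $N$, and the ratio of the bound in \eqref{eq:new} to that in \eqref{eq:repaired} tends to $\sqrt2$. For instance, $N=512$, $M=32$, $K=2$, $u=0.7$, and $\delta=0.1$ give $V\approx173$ and $\gamma^2\approx161$.

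We do not claim that $V\ge\gamma^2$ is the weakest hypothesis under which \eqref{eq:stated} suffices. Some hypothesis is needed, however, and restoring the omitted requirement $\sqrt{2V\gamma}\le V$ is not enough:

\begin{proposition}\label{prop:false}
There are parameters that satisfy \eqref{eq:stated} and for which $\Pp\big(\mu(\Ph)>\frac1{2S-1}\big)>\delta$. Such parameters exist even with $V\ge2\gamma$ and with $K/M$ arbitrarily small.
\end{proposition}
\begin{proof}
Two examples are constructed in Appendix~\ref{app:false}.
\end{proof}

Both examples have many carriers per pulse and rare losses. In view of \eqref{eq:scaling}, they do not affect the conclusions of \cite{CAESAR} on the benefit of multi-carrier waveforms.

\subsection{Comparison of the Proofs}
\label{subsec:proofs}

Table~\ref{tbl:proofs} lists the steps that are removed or simplified. The choice of kernel is what avoids case distinctions. Splitting into real and imaginary parts would also give real sums, but $\langle\cos^2\theta_\xi\rangle$ equals $1$ if $2\xi=0$ and $\frac12$ otherwise, so that exceptional offsets appear, as in \cite[Lemma~7]{FAR}. The Hartley kernel has no such offsets. In addition, Lemma~\ref{lem:mom} uses only $\langle h\rangle=0$ and $\langle h^2\rangle=1$, and so treats zero and nonzero range offsets together.

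\begin{table}[t]
\centering
\caption{Ingredients of the two proofs}
\label{tbl:proofs}
\begin{tabular}{l|l|l}
\hline
Step & Proof in \cite{CAESAR} & This proof\\
\hline\hline
Moments & Counting of subsets & Symmetry\\
Range offsets & Two cases & One formula\\
Inner products & Vector Bernstein & Scalar Bernstein\\
Surviving pulses & Binomial tail bound & Absorbed in \eqref{eq:Z}\\
Balancing two tails & Required & Not required\\
Side condition & $V\ge4\gamma$ & None\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

We reduced the coherence analysis of WMAR and CAESAR to the mean and variance of one real sum. The resulting guarantee corrects a single term in the original statement, holds without side conditions, and is stronger than the bound supported by the original argument. In particular, it confirms the $\sqrt K$ gain in the number of recoverable scatterers.

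\appendix

\subsection{Proof of Lemma~\ref{lem:bern}}
\label{app:bern}

Let $Y_n:=Z_n-\E[Z_n]$ and $0<\lambda<1$. For $i\ge2$ we have $\E[|Y_n|^i]\le3^{i-2}\D[Z_n]$ and $i!\ge2\cdot3^{i-2}$. Expanding the exponential gives
\begin{equation*}
\E[e^{\lambda Y_n}]\le1+\frac{\D[Z_n]}2\sum_{i\ge2}\lambda^i
\le\exp\frac{\lambda^2\D[Z_n]}{2(1-\lambda)}.
\end{equation*}
By independence and Markov's inequality, the probability in question is at most
\begin{equation*}
\exp\Big(\frac{\lambda^2s^2}{2(1-\lambda)}-\lambda\big(\gamma+s\sqrt{2\gamma}\big)\Big).
\end{equation*}
This equals $e^{-\gamma}$ for $1/\lambda=1+s/\sqrt{2\gamma}$. \qed

\subsection{Proof of Lemma~\ref{lem:mom}}
\label{app:mom}

Let $a_n$ and $b_n$ be the mean and variance of $h(c,n)$ for $c$ uniform on $\mathcal M$. The identities $\langle h\rangle=0$ and $\langle h^2\rangle=1$ say that
\begin{equation}\label{eq:ab}
\sum_na_n=0,\qquad\sum_n(a_n^2+b_n)=N.
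\end{equation}
List the $M$ values $h(c,n)$, $c\in\mathcal M$, in uniformly random order, so that $X_n(h)$ is distributed as the average of the first $K$ entries. The total of the list is constant and thus has zero covariance with each entry. By symmetry, two distinct entries then have covariance $-b_n/(M-1)$. Hence $X_n(h)$ has mean $a_n$ and variance $\frac{b_n}K\big(1-\frac{K-1}{M-1}\big)=\sigma^2b_n$. As $I_n$ is independent of $X_n(h)$,
\begin{align*}
\E[Z_n]&=u(a_n-\tau),\\
\D[Z_n]&=u\sigma^2b_n+u(1-u)(a_n-\tau)^2.
\end{align*}
Both $u\sigma^2$ and $u(1-u)$ are at most $V/N$. Summing over $n$ with \eqref{eq:ab} gives $\sum_n\E[Z_n]=-\tau uN$ and
\begin{equation*}
\sum_n\D[Z_n]\le V+\tau^2u(1-u)N\stackrel{(a)}{\le}V+\frac\tau2\sqrt{VN}\le s^2.
\end{equation*}
Here $(a)$ holds because $\tau\le1$ and because $u(1-u)N$ is at most both $V$ and $N/4$, hence at most their geometric mean. \qed

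\subsection{Proof of Proposition~\ref{prop:false}}
\label{app:false}

Let $N$ be even and $q:=1-u=10^{-4}$. Denote by $L_0$ and $L_1$ the numbers of lost pulses with even and odd index, respectively. At $\xi=(0,N/2)$ we have $e^{j\theta_\xi}=(-1)^n$, so \eqref{eq:mu} gives
\begin{equation}\label{eq:parity}
|\Lambda|\,\mu(\Ph)\ge|L_1-L_0|.
\end{equation}

\subsubsection{An example with 32 pulses}
Take $N=32$, $M=101$, $K=100$, $\delta=10^{-3}$, and $S=17$. Then $\sigma^2=q$, $V<0.0032$, and $\gamma=\log(6.462\cdot10^6)<16$. The right-hand side of \eqref{eq:stated} exceeds
\begin{equation*}
\frac{31.99-\frac12\sqrt{512}}{\sqrt{0.0032}\,(1+\sqrt{32})}>54>2S-1.
\end{equation*}
Yet exactly one pulse is lost with probability $32qu^{31}>3\delta$, and in that event \eqref{eq:parity} gives $\mu(\Ph)\ge\frac1{31}>\frac1{2S-1}$.

\subsubsection{An example with $V\ge2\gamma$}
Take $K=10^4$, any fixed $M\ge K$, and $S=6700$. Let $N$ tend to infinity through multiples of $4/q$, and set $\delta:=2(MN-1)e^{-0.275qN}$, which tends to zero. Then $\gamma=0.275qN$. Since $\sigma^2\le1/K=q$, we have $V=uqN\ge2\gamma$. The right-hand side of \eqref{eq:stated} converges to
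\begin{equation*}
\frac{u-\frac12\sqrt{0.275q}}{q\sqrt{0.55u}}>13440>2S-1,
\end{equation*}
so \eqref{eq:stated} holds for large $N$.

Consider the event $\mathcal E:=\{L_1=qN,\ L_0=qN/4\}$. On $\mathcal E$, \eqref{eq:parity} gives $\mu(\Ph)\ge\frac{3q}4>\frac1{13399}=\frac1{2S-1}$. The variables $L_0$ and $L_1$ are independent with law ${\rm Bin}(r,q)$, where $r=N/2$. Put
\begin{equation*}
d(p):=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
\end{equation*}
If $rp$ is an integer, it is the most likely of the $r+1$ values of ${\rm Bin}(r,p)$, and therefore
\begin{equation*}
\Pp(L_i=rp)=e^{-rd(p)}\,\Pp\big({\rm Bin}(r,p)=rp\big)\ge\frac{e^{-rd(p)}}{r+1}.
\end{equation*}
Direct evaluation gives $d(2q)<0.3864q$ and $d(q/2)<0.1535q$. Consequently,
\begin{equation*}
\Pp(\mathcal E)\ge\frac{e^{-0.27qN}}{(N/2+1)^2},
\end{equation*}
which exceeds $\delta$ for all large $N$. \qed

\end{document}
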